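\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{parameterrule}{Parameter Rule}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}

\title{A Short Convergence Proof for a Stochastic-Gradient-based Interior-Point Algorithm for Bound-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the main theorem of Curtis, Kungurtsev, Robinson, and Wang on the almost-sure convergence of their stochastic interior-point algorithm for smooth, possibly nonconvex, bound-constrained problems. It is shown that the safeguard that shortens steps near the boundary is inactive from a deterministic iteration onward. The theorem then follows from one telescoping sum, valid in every run, and one expectation. The algorithm and the range of its parameters are unchanged, and two boundedness assumptions are removed. Separately, for bounded scaling matrices, the lower limit in the theorem is shown to be a limit.
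\end{abstract}

\section{Introduction}

Interior-point methods replace inequality constraints by a barrier term whose weight is driven to zero. This is hard to combine with stochastic gradients for two reasons. The gradient of the barrier is not Lipschitz continuous, and a step that is shortened to preserve feasibility has a length that depends on the noise. Curtis, Kungurtsev, Robinson, and Wang~\cite{CKRW} overcame both difficulties for bound constraints. Their algorithm multiplies each step by a factor $\Gamma_k\in(0,1]$ that keeps the next iterate in a prescribed inner neighborhood of the feasible region. Their main theorem, which closes \cite[Section~3.3]{CKRW}, says that the gradient of the barrier-augmented objective almost surely vanishes along a subsequence, and that limit points of the iterates along such a subsequence are Karush--Kuhn--Tucker (KKT) points.

The proof in \cite{CKRW} passes through twelve lemmas (Lemmas 3.1--3.4 and 3.6--3.13). It confines $\Gamma_k$ to an interval and carries this random factor through a sequence of estimates of the expected decrease. The extension to nonlinear constraints by Curtis, Jiang, and Wang~\cite{CJW} is also built on a lower bound for this factor. Other stochastic interior-point methods have since been analyzed \cite{CKR,FKNDL,FNDL,HD}, but those analyses concern different algorithms. We know of no proof of the theorem that is shorter than the original. In this paper, we derive it from two short lemmas.

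\subsection{Contributions}

Our proof is self-contained and invokes no result of \cite{CKRW}.

\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item We show that $\Gamma_k=1$ in every run once $k$ reaches a deterministic index. Next to each bound there is a layer in which the step points away from that bound, and the steps eventually become too short to cross the layer. Hence there is no truncation bias to estimate.
\item We bound all error terms run by run, using that the barrier gradient is uniformly bounded at the iterates. Unbiasedness is used once, at the end. This dispenses with the segment-dependent Lipschitz estimates, the conditioning on the sign of the noise term, and the absorption of the second-order term into the first-order term that appear in \cite{CKRW}.
\item We do not assume that the objective is bounded above, or that the distances from the iterates to the finite bounds are bounded \cite[Assumption~3.1]{CKRW}.
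\item As a supplement, we show that the whole sequence of barrier gradients vanishes almost surely when the scaling matrices are bounded. It is noted after the main theorem of \cite{CKRW} that the corresponding result for unconstrained problems does not transfer directly.
\end{enumerate}

Several ingredients are borrowed. The merit function and the threshold $\rho_k$ that defines the layer come from \cite{CKRW}. So does the sign property inside the layer, which is obtained in Lemma~3.6 of that paper by a case analysis of a quadratic inequality, and here in one line. Repulsion from the boundary by a logarithmic barrier is a familiar effect; see, e.g., \cite{UAKK}. Controlling a noise-dependent step size by confining it to a short interval is a device of \cite{BCRZ,CKRW}, and the final summation is the standard one for stochastic gradient methods~\cite{BCN}.

Like \cite{CKRW}, we require bounded noise. We do not revisit the separate deterministic results of that paper, which permit larger step sizes.

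\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$ and $\|v\|_W^2:=v^TWv$. The $i$th element of $X_k$ is $X_{k,i}$. A \emph{run} is a realization of the algorithm. The symbol $\Ocal(a_k)$ denotes a quantity of absolute value at most $Ca_k$, and $\Theta(a_k)$ denotes one between $ca_k$ and $Ca_k$. Here $c$ and $C$ are positive constants that depend \emph{neither on $k$ nor on the run}. We use the convention $1/\infty=0$. For nonnegative vectors, $v\perp w$ means that for each $i$ at least one of $v_i$ and $w_i$ is zero.

\subsection{Organization}

Section~\ref{sec.algorithm} recalls the problem and the algorithm. Section~\ref{sec.analysis} contains the complete proof of the main theorem. Section~\ref{sec.full} proves the supplement (iv), on which nothing else depends, and Section~\ref{sec.conclusion} concludes.

\section{Algorithm}\label{sec.algorithm}

Given bounds $-\infty\le l_i<u_i\le\infty$ for $i\in[n]$, the problem is
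\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x)\quad\text{subject to}\quad x\in\Bcal:=\{x\in\R^n: l\le x\le u\}.
\end{equation}

\begin{assumption}\label{ass.f}
The function $f$ is continuously differentiable on an open set containing $\Bcal$. On $\Bcal$, it is bounded below, $\nabla f$ is $\ell$-Lipschitz in the $2$-norm, and $\|\nabla f\|_\infty\le\kappa$, where $\ell,\kappa>0$.
\end{assumption}

A point $x$ is a KKT point for \eqref{prob} if there are $y,z\in\R^n$ with
\begin{equation}\label{eq.KKT}
\nabla f(x)=y-z,\qquad 0\le(x-l)\perp y\ge0,\qquad 0\le(u-x)\perp z\ge0.
\end{equation}
We call the numbers $x_i-l_i$ and $u_i-x_i$ the \emph{slacks} of $x$. For $\theta>0$, the inner neighborhood $\Ncal(\theta)$ is the box of points whose slacks are all at least $\theta$. On the interior of $\Bcal$, define
\[
b(x):=-\sum_{i:\,l_i>-\infty}\log(x_i-l_i)-\sum_{i:\,u_i<\infty}\log(u_i-x_i)
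\quad\text{and}\quad \phi(x,\mu):=f(x)+\mu b(x).
\]
The Hessian of $b$ is diagonal, and
\begin{equation}\label{eq.b}
\nabla_i b(x)=-\frac1{x_i-l_i}+\frac1{u_i-x_i},\qquad
\nabla^2_{ii}b(x)=\frac1{(x_i-l_i)^2}+\frac1{(u_i-x_i)^2}.
\end{equation}
The method of \cite{CKRW} is Algorithm~\ref{alg}. By construction, $X_k\in\Ncal(\theta_{k-1})\subset\Ncal(\theta_k)$ for all $k$.

\begin{algorithm}[ht]
\caption{Stochastic interior-point method of \cite{CKRW}}\label{alg}
\begin{algorithmic}[1]
\Require deterministic positive sequences $\{\mu_k\}$, $\{\theta_k\}$, $\{\lambda_{k,\min}\}$, $\{\lambda_{k,\max}\}$, $\{\alpha_{k,\min}\}$, $\{\alpha_{k,\max}\}$, and $\{\gamma_{k,\max}\}$ as in Parameter Rule~\ref{rule}; a point $X_1=x_1\in\Ncal(\theta_0)$
\For{$k=1,2,\dots$}
\State pick a diagonal matrix $H_k$ with diagonal entries in $[\lambda_{k,\min},\lambda_{k,\max}]$
\State draw an estimate $G_k$ of $\nabla f(X_k)$; set $Q_k\gets G_k+\mu_k\nabla b(X_k)$ and $D_k\gets-H_k^{-1}Q_k$
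\State pick $A_k\in[\alpha_{k,\min},\alpha_{k,\max}]$, possibly depending on $G_k$\label{line.A}
\State set $\Gamma_k\gets\max\{\gamma\in(0,\gamma_{k,\max}]:X_k+\gamma A_kD_k\in\Ncal(\theta_k)\}$\label{line.gamma}
\State set $X_{k+1}\gets X_k+\Gamma_kA_kD_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec.analysis}

Let $\{\Fcal_k\}$ be the filtration in which $\Fcal_k$ records the history before $G_k$ is drawn. From here on, we work under Assumption~\ref{ass.f} and the following two hypotheses.

\begin{assumption}\label{ass.G}
There is $\sigma\ge0$ such that, for all $k$, the iterate $X_k$ and the matrix $H_k$ are $\Fcal_k$-measurable, $\E[G_k\mid\Fcal_k]=\nabla f(X_k)$, and $\|G_k-\nabla f(X_k)\|_\infty\le\sigma$.
\end{assumption}

\begin{parameterrule}\label{rule}
Let $\bar\kappa:=\kappa+\sigma$. The real numbers $t$, $s$, $\underline r$, $\Delta$, $\theta_0$, and $\mu_1$ satisfy
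\[
t>\tfrac12,\quad t+s\le1<t+2s,\quad \underline r>0,\quad
0<2\theta_0<\Delta\le\min_{i\in[n]}(u_i-l_i),\quad
\mu_1>\frac{\theta_0\bar\kappa\Delta}{\Delta-2\theta_0}.
\]
For all $k\ge1$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=22pt]
\item $\mu_k=\mu_1k^{-t}$, $\theta_{k-1}=\theta_0k^{-t}$, and $\underline r\le\lambda_{k,\min}\le\lambda_{k,\max}$.
\item $\alpha_{k,\min}=\lambda_{k,\min}k^{-s}/L_k$ with $L_k:=\ell+2\mu_k\theta_k^{-2}$, and $0\le\alpha_{k,\max}-\alpha_{k,\min}=\Ocal(k^{-2t})$.
\item $\gamma_{k,\max}\in[\gamma_{k,\min},1]$, where, with $M:=\bar\kappa+\mu_1/\theta_0$,
\[
\gamma_{k,\min}:=\min\Big\{1,\frac{\rho_k-\theta_k}{\delta_k}\Big\},\qquad
\rho_k:=\frac{\mu_k}{\bar\kappa+2\mu_k/\Delta},\qquad
\delta_k:=\frac{M\alpha_{k,\max}}{\lambda_{k,\min}}.
\]
\end{enumerate}
\end{parameterrule}

\begin{remark}\label{rem.same}
These hypotheses cover every case of the main theorem of \cite{CKRW}. The exponents there are $t_\mu=t_\theta=-t$ and $t_\alpha=-s$, with the same range. The condition on $\mu_1$ and the values $\alpha_{k,\min}$, $\alpha_{k,\max}$, and $\gamma_{k,\min}$ are the same, and the value of $\gamma_{k,\max}$ used there is a particular element of $[\gamma_{k,\min},1]$. The step size there is
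\[
A_k=\min\Big\{\frac{\lambda_{k,\min}k^{-s}}{\ell+\mu_k/a+\mu_k/a'},\ \alpha_{k,\max}\Big\},
\]
where each of $a$ and $a'$ is a product of two slacks of points in $\Ncal(\theta_k)$. Thus $a,a'\ge\theta_k^2$, the denominator is at most $L_k$, and this $A_k$ is admissible in line~\ref{line.A}. Finally, the theorem in \cite{CKRW} is phrased for a function $\tilde\phi$ that differs from $\phi$ by a term independent of $x$, so the gradients agree.
\end{remark}

\subsection{Preliminary Results}

We begin with the sizes of the parameters. The conditions on the exponents imply $0<s<t$, and the condition on $\mu_1$ rearranges to $\rho_1>\theta_0$. Since $\rho_k\ge\rho_1k^{-t}$ and $\theta_k\le\theta_0k^{-t}$, the definitions give
\begin{equation}\label{eq.orders}
L_k=\Theta(k^t),\qquad
\frac{\alpha_{k,\min}}{\lambda_{k,\min}}=\Theta(k^{-t-s}),\qquad
\delta_k=\Ocal(k^{-t-s}),\qquad
\rho_k-\theta_k\ge(\rho_1-\theta_0)k^{-t}.
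\end{equation}
In particular $\gamma_{k,\min}>0$, which together with $\theta_k<\theta_{k-1}$ makes line~\ref{line.gamma} well defined.

Write $V_k:=\nabla_x\phi(X_k,\mu_k)$. By \eqref{eq.b}, $\|\mu_k\nabla b(X_k)\|_\infty\le\mu_k/\theta_{k-1}=\mu_1/\theta_0$. As $H_k$ is diagonal, it follows that
\begin{equation}\label{eq.bounded}
\|V_k\|_\infty\le M,\qquad \|Q_k\|_\infty\le M,\qquad \|A_kD_k\|_\infty\le\delta_k.
\end{equation}

The first lemma compares the step length $\delta_k$ with the width $\rho_k-\theta_k$ of the repelling layer.

\begin{lemma}\label{lem.full}
There is a deterministic index $k_0$ such that $\Gamma_k=1$ for all $k\ge k_0$ in every run.
\end{lemma}

\begin{proof}
By \eqref{eq.orders} and $s>0$, there is $k_0$ such that $\delta_k\le\rho_k-\theta_k$ for all $k\ge k_0$. For these $k$ we have $\gamma_{k,\min}=\gamma_{k,\max}=1$, so it suffices to show that every slack of $X_k+A_kD_k$ is at least $\theta_k$. By symmetry, consider a lower bound $l_i$.

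If $X_{k,i}-l_i\ge\rho_k$, then the new slack is at least $\rho_k-\delta_k\ge\theta_k$. Otherwise $X_{k,i}-l_i<\rho_k<\Delta/2$, so $u_i-X_{k,i}>\Delta/2$ and
\[
Q_{k,i}\le\bar\kappa-\frac{\mu_k}{\rho_k}+\frac{2\mu_k}{\Delta}=0.
\]
Then $D_{k,i}\ge0$, and the new slack is at least $X_{k,i}-l_i\ge\theta_k$.
\end{proof}

The second lemma involves no probability either. It uses the standard descent inequality: if $\nabla\psi$ is $L$-Lipschitz on the segment from $x$ to $x+h$, then $\psi(x+h)\le\psi(x)+\nabla\psi(x)^Th+\frac L2\|h\|_2^2$.

\begin{lemma}\label{lem.sum}
There is a deterministic constant $C$ such that, in every run,
\[
\sum_{k=k_0}^N\alpha_{k,\min}V_k^TH_k^{-1}Q_k\le C\quad\text{for all }N\ge k_0.
\]
\end{lemma}

\begin{proof}
Let $\Phi_k:=\phi(X_k,\mu_k)$. The steps are uniformly bounded, so $\|X_k\|_\infty=\Ocal(k)$. Each finite slack of $X_k$ therefore lies between $\theta_0k^{-t}$ and $\Ocal(k)$, and $b(X_k)=\Ocal(\log(k+1))$. Consequently, $\{\Phi_k\}$ is bounded below and $\Phi_{k_0}$ is bounded above, uniformly over all runs.

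Let $k\ge k_0$. By \eqref{eq.b}, $\nabla_x\phi(\cdot,\mu_k)$ is $L_k$-Lipschitz on the box $\Ncal(\theta_k)$, which contains $X_k$ and $X_{k+1}$. By Lemma~\ref{lem.full}, $X_{k+1}-X_k=-A_kH_k^{-1}Q_k$. The descent inequality, \eqref{eq.orders}, and \eqref{eq.bounded} give
\begin{align*}
\Phi_{k+1}-\Phi_k
&\le-A_kV_k^TH_k^{-1}Q_k+\tfrac n2L_k\delta_k^2+(\mu_{k+1}-\mu_k)\,b(X_{k+1})\\
&=-\alpha_{k,\min}V_k^TH_k^{-1}Q_k+\Ocal(k^{-2t})+\Ocal(k^{-t-2s})+\Ocal\big(k^{-1-t}\log(k+1)\big),
\end{align*}
where the first error term comes from $A_k-\alpha_{k,\min}=\Ocal(k^{-2t})$ and $|V_k^TH_k^{-1}Q_k|\le nM^2/\underline r$. All three error terms are summable, because $2t>1$ and $t+2s>1$. Summing over $k=k_0,\dots,N$ proves the claim.
\end{proof}

\subsection{Stochastic Setting}

We can now prove the main theorem of \cite{CKRW}.

\begin{theorem}\label{th.main}
Under Assumptions~\ref{ass.f} and~\ref{ass.G} and Parameter Rule~\ref{rule}, the following hold.
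\begin{enumerate}[label=\textup{(\alph*)},leftmargin=22pt]
\item Almost surely, $\liminf_{k\to\infty}\|\nabla_x\phi(X_k,\mu_k)\|^2_{H_k^{-1}}=0$.
\item If $\lambda_{k,\max}\le\overline r<\infty$ for all $k$, then almost surely $\liminf_{k\to\infty}\|\nabla_x\phi(X_k,\mu_k)\|_2^2=0$.
\item If the iterates $\{x_k\}$ of a run satisfy $\nabla_x\phi(x_k,\mu_k)\to0$ and $x_k\to\bar x$ along an infinite index set $\mathcal K$, then $\bar x$ is a KKT point for \eqref{prob}.
\end{enumerate}
\end{theorem}

\begin{proof}
The summands in Lemma~\ref{lem.sum} are bounded random variables. Moreover, $V_k$ and $H_k$ are $\Fcal_k$-measurable and $\E[Q_k\mid\Fcal_k]=V_k$. Taking expectations and then using monotone convergence, we obtain
\begin{equation}\label{eq.series}
\E\bigg[\sum_{k=k_0}^\infty\alpha_{k,\min}\|V_k\|^2_{H_k^{-1}}\bigg]\le C.
\end{equation}
Hence the series is finite almost surely. On the other hand, $\sum_k\alpha_{k,\min}=\infty$ by \eqref{eq.orders}, $\lambda_{k,\min}\ge\underline r$, and $t+s\le1$. This proves (a), and (b) follows from $\|V_k\|_2^2\le\overline r\,\|V_k\|^2_{H_k^{-1}}$.

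In (c), we have $\bar x\in\Bcal$ and, for each $i\in[n]$,
\[
\nabla_if(\bar x)=\lim_{k\in\mathcal K}\Big(\frac{\mu_k}{x_{k,i}-l_i}-\frac{\mu_k}{u_i-x_{k,i}}\Big).
\]
If $\bar x_i>l_i$, then the first quotient tends to zero, so $\nabla_if(\bar x)\le0$. Likewise, $\bar x_i<u_i$ implies $\nabla_if(\bar x)\ge0$. Thus \eqref{eq.KKT} holds at $\bar x$ with $y$ and $z$ the positive and negative parts of $\nabla f(\bar x)$.
\end{proof}

\section{Convergence of the Whole Gradient Sequence}\label{sec.full}

Lemma~\ref{lem.full} also yields an explicit recursion for $V_k$, which leads to a stronger conclusion. We use the following case of the Robbins--Siegmund theorem~\cite{RS}: if $Z_k$ and $B_k$ are nonnegative and $\Fcal_k$-measurable, $\E[Z_{k+1}\mid\Fcal_k]\le Z_k+B_k$ for all $k\ge k_0$, and $\sum_kB_k<\infty$ almost surely, then $\{Z_k\}$ converges almost surely. For unconstrained problems, Bottou~\cite{Bottou} applies a result of this kind to the squared gradient norm. Here the curvature of the barrier is unbounded, so we use a higher power and exploit the sign of that curvature.

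\begin{theorem}\label{th.full}
Under the hypotheses of Theorem~\ref{th.main}\textup{(b)}, almost surely $\nabla_x\phi(X_k,\mu_k)\to0$ and every limit point of $\{X_k\}$ is a KKT point for \eqref{prob}.
\end{theorem}

\begin{proof}
Fix $i\in[n]$ and let $\epsilon:=\min\{s,t-s\}>0$. Define the $\Fcal_k$-measurable quantities
\[
v_k:=V_{k,i},\qquad
c_k:=\frac{\mu_k\nabla^2_{ii}b(X_k)\,\alpha_{k,\min}}{H_{k,i,i}},\qquad
w_k:=c_kk^{-\epsilon}+k^{-t-s}.
\]
Since $0\le\mu_k\nabla^2_{ii}b(X_k)\le L_k$, we have $0\le c_k\le k^{-s}\le k^{-\epsilon}$ and $w_k\le2k^{-\epsilon}$. For $k\ge k_0$, Lemma~\ref{lem.full} and the mean value theorem give a point $\xi_k$ on the segment from $X_k$ to $X_{k+1}$ with
\[
v_{k+1}-v_k=\big(\nabla_if(X_{k+1})-\nabla_if(X_k)\big)+(\mu_{k+1}-\mu_k)\nabla_ib(X_{k+1})-\frac{\mu_k\nabla^2_{ii}b(\xi_k)\,A_k}{H_{k,i,i}}\,Q_{k,i}.
\]
The first two terms are $\Ocal(\delta_k)$ and $\Ocal(k^{-1})$, so both are $\Ocal(k^{-t-s})$. Corresponding finite slacks of $\xi_k$ and $X_k$ are at least $\theta_k$ and differ by at most $\delta_k=\Ocal(k^{-s}\theta_k)$. Hence $\nabla^2_{ii}b(\xi_k)=(1+\Ocal(k^{-s}))\nabla^2_{ii}b(X_k)$. Also, $A_k=(1+\Ocal(k^{s-t}))\alpha_{k,\min}$. With \eqref{eq.bounded}, these facts give
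\[
v_{k+1}-v_k=-c_kQ_{k,i}+\Ocal(w_k)\quad\text{and}\quad(v_{k+1}-v_k)^2=\Ocal(c_k^2+w_k^2)=\Ocal(w_k).
\]

Choose an integer $p\ge2$ with $p\epsilon>1$. By Taylor's theorem, $(v+h)^{2p}-v^{2p}-2p\,v^{2p-1}h$ is at most a constant times $v^{2p-2}h^2+h^{2p}$. Since $|v_k|\le M$ and $\E[Q_{k,i}\mid\Fcal_k]=v_k$, there is a constant $C'>0$ such that
\begin{align*}
\E[v_{k+1}^{2p}\mid\Fcal_k]-v_k^{2p}
&\le-2p\,c_kv_k^{2p}+C'w_kv_k^{2p-2}+C'k^{-p\epsilon}\\
&=c_kv_k^{2p-2}\big(C'k^{-\epsilon}-2p\,v_k^2\big)+C'k^{-t-s}v_k^{2p-2}+C'k^{-p\epsilon}.
\end{align*}
The first term in the last line is positive only if $v_k^2<C'k^{-\epsilon}$, and then it is at most $(C'k^{-\epsilon})^p$. The whole line is therefore at most a constant times $k^{-t-s}v_k^2+k^{-p\epsilon}$, which is almost surely summable by \eqref{eq.orders}, \eqref{eq.series}, and $\underline r\le\lambda_{k,\min}\le\lambda_{k,\max}\le\overline r$. By the Robbins--Siegmund theorem, $\{v_k^{2p}\}$ converges almost surely, and by Theorem~\ref{th.main}(b) its limit is zero. As $i$ was arbitrary, $V_k\to0$ almost surely. Theorem~\ref{th.main}(c) then applies to every convergent subsequence of the iterates.
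\end{proof}

\section{Conclusion}\label{sec.conclusion}

Under the parameter rule of \cite{CKRW}, the steps have length $\Ocal(k^{-t-s})$, while the barrier repels the iterates throughout a layer of width of order $k^{-t}$. After finitely many iterations the algorithm is thus a diagonally scaled stochastic gradient method for a slowly changing function, and it can be analyzed as one. The argument uses that the constraints are bounds and that the scaling is diagonal. It would be interesting to know whether the analysis for nonlinear constraints in \cite{CJW} can be shortened in the same way.

\end{document}
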